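# LONG DIVISION AND THE HEAD–DEGREE LAW FOR SINGLE-LAYER ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention layer with $H$ heads, followed by a polynomial threshold function of degree $D$, can compute a symmetric Boolean function exactly when $DH$ is at least the threshold degree of that function. Value vectors of dimension $\min\{D, O(\log H)\}$ are enough. The existing proofs obtain the logarithmic bound by constructing additive bases. We give a shorter proof that uses long division instead. We write the sign-representing polynomial in base $Q$, where $Q$ is the product of the softmax denominators. The heads supply the first $\log_2 H$ or so digits directly, and the readout forms all the others from binary powers of the Hamming weight. The proof is self-contained, covers the full theorem, and lowers the logarithmic bound by two.

## 1 INTRODUCTION

Each head of an attention layer (Vaswani et al., 2017) forms a weighted average over the input tokens, and a readout turns the sum of these averages into a prediction. The more the readout can do, the fewer heads are needed. For polynomial readouts and symmetric Boolean targets, this tradeoff is known exactly. The main theorem of Anonymous (2026, Theorems 1 and 2 and Corollary 4.3) says that $H$ heads and a readout of degree $D$ can compute a symmetric function $f$ precisely when $DH \ge \text{thr-deg}(f)$. Necessity holds however the embeddings depend on position. Sufficiency needs no positional information, and needs value vectors of dimension at most $\min\{D, 2p+2\}$, where throughout this paper

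$$p = \max\{1, \lceil \log_2 H\rceil\}.$$

Hsu & Xu (2026) prove the same result for embeddings without positions.

The most involved part of both proofs is the bound $2p+2$, which is reduced to a postage stamp problem in additive number theory. We ask whether the theorem needs this reduction. It does not: a suitable readout can be read off from the remainders of a long division.

### 1.1 Our Contributions

**A construction without additive bases.** We prove the upper bound with value dimension at most $\min\{D, 2p\}$ (Theorem 2). The earlier argument defines additive bases, converts a basis into a homogeneous readout, and constructs a small basis by a case analysis that requires $D+2 \ge 2p$ (Anonymous, 2026, Appendices C and D). We replace all of this by two identities, (4) and (5), which hold for every $D$ and $H$.

**A complete proof of the characterization.** We also prove the lower bound (Theorem 1) and the two facts that the construction uses (Lemmas 4.1 and 4.2). The characterization (Corollary 4.3) therefore rests on no outside result. These supporting arguments are known, as is the product construction that gives $d \le D$. Our contribution is the use of the base-$Q$ expansion.

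### 1.2 Our Techniques

Let $t$ be the Hamming weight of the input, and let $Q(t) = (t+1)\cdots(t+H)$. A coordinate of the layer's output can be any fraction $P/Q$ with $\deg P \le H$. Given a polynomial $R$ of degree at most $DH$ with the desired signs, we must write $R/Q^D$ as a polynomial of degree at most $D$ in a few such fractions.

The earlier proofs expand $R$ in powers of $t$ and use only fractions of the form $t^\beta/Q$. Every exponent up to $DH$ must then be a sum of $D$ of the chosen exponents $\beta \le H$. Powers of two cannot manage this near $DH$, where every summand has to be close to $H$. Handling those exponents is what calls for a special additive basis.

We expand $R$ in powers of $Q$ instead. This turns $R/Q^D$ into a constant plus terms $R_k/Q^k$ with $\deg R_k < H$. An exponent below $H$ has at most $p$ binary digits, so when $k \ge p$ the $k$ available factors are enough to build it from powers of two. Only $p-1$ terms remain. Each has a numerator of degree below $H$, so we give each one a coordinate of its own.

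## 2 MODEL AND PRELIMINARIES

**Attention layer.** We use the model of Anonymous (2026). For each symbol $b \in \{0,1\}$ and position $i \in [n]$, head $h \in [H]$ has a score $s_h(b,i) \in \mathbb{R}$ and a value vector $v_h(b,i) \in \mathbb{R}^d$. Put $r_h(b,i) = \exp(s_h(b,i)) > 0$. On input $x \in \{0,1\}^n$ the layer outputs

$$z(x) = \sum_{h=1}^H \mathrm{Att}_h(x), \qquad \mathrm{Att}_h(x) = \frac{\sum_{i=1}^n r_h(x_i,i)\,v_h(x_i,i)}{\sum_{i=1}^n r_h(x_i,i)}. \tag{1}$$

A *degree-$D$ readout* is a real polynomial $g$ in $d$ variables with $\deg g \le D$. The layer and readout *compute* $f:\{0,1\}^n \to \{-1,1\}$ if $f(x)\,g(z(x)) > 0$ for all $x$. The integers $D$ and $H$ are always positive, and all parameters may be arbitrary real numbers.

**Embedding classes.** With a *joint* embedding, the scores and values are arbitrary functions of $(b,i)$. With a *content-only* embedding, they are functions of $b$ alone. *Additive* embeddings, which sum a symbol vector and a position vector, lie between the two.

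Any content-only choice of scores and values can be implemented by the usual attention matrices. Embed the two symbols as the standard basis of $\mathbb{R}^2$ and take the query $(1,0)$. Give the query–key matrix of head $h$ the first row $(s_h(0), s_h(1))$, and give its value matrix the rows $v_h(0)$ and $v_h(1)$.

**Threshold degree and symmetry.** A real polynomial $\pi$ *sign-represents* $f$ if $f(x)\pi(x) > 0$ on $\{0,1\}^n$. The smallest degree of such a polynomial is $\text{thr-deg}(f)$. We write $|x| = \sum_i x_i$, and call $f$ *symmetric* if $f(x) = F(|x|)$ for some $F:\{0,\dots,n\} \to \{-1,1\}$.

## 3 THE LOWER BOUND

Necessity does not require symmetry. The proof is the known one, which clears denominators.

**Theorem 1 (Head–degree law).** *If a layer of $H$ heads with a joint embedding and a degree-$D$ readout computes $f:\{0,1\}^n \to \{-1,1\}$, then $DH \ge \text{thr-deg}(f)$, whatever the dimensions and precision.*

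*Proof.* Every function of one bit is affine. Hence on $\{0,1\}^n$ we have $\mathrm{Att}_h = N_h/q_h$, where $N_h$ and $q_h$ are affine in $x$ and $q_h > 0$. Over the common denominator $q = q_1\cdots q_H$ this gives $z = N/q$, where $q$ and the entries of $N$ have degree at most $H$. Let $g_k$ be the homogeneous part of degree $k$ of the readout $g$. Then

$$q^D g(z) = \sum_{k=0}^D g_k(N)\,q^{D-k}.$$

The right side is a polynomial in $x$ of degree at most $DH$. It sign-represents $f$ because $q > 0$ on $\{0,1\}^n$. □

## 4 A MATCHING CONSTRUCTION BY LONG DIVISION

Fix $Q(t) = (t+1)(t+2)\cdots(t+H)$, which is positive for $t \ge 0$.

### 4.1 Preliminary facts

The first fact supplies the polynomial to be computed. The second says which functions the heads can output.

**Lemma 4.1 (Sign polynomial; Minsky & Papert, 1969).** *Let $f(x) = F(|x|)$ have threshold degree $T$. There is a polynomial $R(t)$, equal to $\pm 1$ times a product of at most $T$ real linear factors, such that $R(|x|)$ sign-represents $f$.*

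*Proof.* Let $J = \{a \in \{0,\dots,n-1\} : F(a) \ne F(a+1)\}$ and

$$R(t) = F(0)\prod_{a \in J}\big(a + \tfrac12 - t\big).$$

This has sign $F(0)$ at $t=0$, and it changes sign between $a$ and $a+1$ exactly when $F$ does. It remains to show that $|J| \le T$.

Take a polynomial $\pi$ of degree at most $T$ that sign-represents $f$. Using $x_i^2 = x_i$, we may assume it is multilinear. The mean of a product of $m$ distinct variables over the inputs of weight $t$ is $\prod_{j=0}^{m-1}\frac{t-j}{n-j}$. So the mean of $\pi$ over these inputs is a polynomial in $t$ of degree at most $T$, with sign $F(t)$ at $t = 0,\dots,n$. This nonzero polynomial has a root in $(a,a+1)$ for each $a \in J$, so $|J| \le T$. □

**Lemma 4.2 (Output of a layer).** *For any vector $P = (P_1,\dots,P_d)$ of polynomials of degree at most $H$, some content-only layer of $H$ heads with values in $\mathbb{R}^d$ outputs $z(x) = P(|x|)/Q(|x|)$.*

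*Proof.* Let $C_0 \in \mathbb{R}^d$ be the coefficient of $t^H$ in $P$, and let $C_h = P(-h)/Q'(-h)$ for $h \in [H]$. Then

$$\frac{P(t)}{Q(t)} = C_0 + \sum_{h=1}^H \frac{C_h}{t+h}, \tag{2}$$

because $Q$ times the difference of the two sides is a polynomial of degree below $H$ that vanishes at $-1,\dots,-H$. Give head $h$ the weights and values

$$r_h(b) = nb+h, \qquad v_h(b) = \frac{C_0}{H} + \frac{C_h}{nb+h}.$$

The weights are positive, and on input $x$ they sum to $n(|x|+h)$. So (1) gives $\mathrm{Att}_h(x) = C_0/H + C_h/(|x|+h)$. Now sum over $h$ and use (2). □

### 4.2 The construction

**Theorem 2 (Upper bound for symmetric functions).** *Let $f$ be symmetric and let $DH \ge \text{thr-deg}(f)$. Then a content-only layer of $H$ heads with a degree-$D$ readout computes $f$, using value dimension*

$$d \le \min\{D,\ 2p\}, \qquad p = \max\{1, \lceil \log_2 H\rceil\}.$$

*Proof.* Take $R$ from Lemma 4.1, so that $\deg R \le DH$. Call a fraction $P/Q$ with $\deg P \le H$ a *coordinate*. It is enough to write $R/Q^D$ as a polynomial $g$ of degree at most $D$ in $d$ coordinates. Indeed, Lemma 4.2 then provides a layer with $g(z(x)) = R(|x|)/Q(|x|)^D$, which has the sign of $f(x)$.

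*Dimension $2p$ suffices.* Divide $R$ by $Q$, then divide the quotient by $Q$, and so on, $D$ times in all. This leaves a constant quotient $R_0$ and successive remainders $R_D,\dots,R_1$ of degree below $H$, with

$$\frac{R}{Q^D} = R_0 + \frac{R_1}{Q} + \frac{R_2}{Q^2} + \cdots + \frac{R_D}{Q^D}. \tag{3}$$

Take the fractions

$$y = \frac1Q, \qquad u_j = \frac{t^{2^j}}{Q}\quad (0 \le j < p), \qquad w_k = \frac{R_k}{Q}\quad (1 \le k < p,\ k \le D).$$

There are at most $2p$ of them, and all are coordinates because $2^{p-1} \le H$. We claim that each term $R_k/Q^k$ of (3) is a polynomial of degree at most $k \le D$ in these coordinates. If $k < p$, then

$$\frac{R_k}{Q^k} = w_k\,y^{k-1}. \tag{4}$$

If $k \ge p$, consider a monomial $t^\ell$ of $R_k$. Since $\ell < H \le 2^p$, we can write $\ell = \sum_{j \in I} 2^j$ with $I \subseteq \{0,\dots,p-1\}$. Then $|I| \le k$ and

$$\frac{t^\ell}{Q^k} = y^{k-|I|}\prod_{j \in I} u_j. \tag{5}$$

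This proves the claim, and summing the terms of (3) gives $g$.

*Dimension $D$ suffices.* Divide the linear factors of $R$ into $D$ groups, possibly empty, of at most $H$ factors each. Then $R/Q^D$ is a product of $D$ coordinates. □

Theorems 1 and 2 together give the main theorem.

**Corollary 4.3 (Characterization).** *Let $f$ be symmetric. In each of the content-only, additive and joint embedding classes, $H$ heads and a degree-$D$ readout can compute $f$ if and only if $DH \ge \text{thr-deg}(f)$. When they can, value dimension at most $\min\{D, 2p\}$ is enough.*

*Remark 4.4.* The equivalence by itself needs neither binary expansion nor the grouping of factors. With $w_k = R_k/Q$ for every $k \le D$, equation (3) is already the readout $R_0 + w_1 + w_2y + \cdots + w_Dy^{D-1}$, in $D+1$ coordinates.

*Remark 4.5.* For example, let $H = 4$, so that $p = 2$. The coordinates are $y, u_0, u_1, w_1$, however large $D$ is. The term $k=1$ of (3) is $w_1$. For $k \ge 2$ and $R_k = \alpha + \beta t + \gamma t^2 + \delta t^3$, the $k$-th term is

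$$y^{k-2}\big(\alpha y^2 + \beta\, y u_0 + \gamma\, y u_1 + \delta\, u_0u_1\big).$$

## 5 RELATED WORK

**Earlier proofs of the theorem.** The closest works are Hsu & Xu (2026) and Anonymous (2026). From them we take the statement, the proof of Theorem 1, the reduction to fractions with a common denominator, and the product construction for $d \le D$. Powers of two also occur in their additive bases, alongside $H$ and the complementary exponents $H - 2^j$. Our construction differs in two ways: it expands in base $Q$, and it lets the coordinates $w_k$ depend on the target.

Additive bases have one further benefit, outside the theorem, that our argument does not recover: they give constant dimension when $D$ is at least a fixed positive power of $H$. The extension to symmetric juntas in Anonymous (2026, Theorem 3) uses the symmetric construction as a black box, so ours can be substituted there.

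**Linear readouts.** For $D=1$, Rajaraman et al. (2026) determine the number of heads needed for parity, and Viswanathan et al. (2026) do so for all symmetric functions, with a proof checked in Lean. Both use partial fractions. The denominators $|x|+h$ of Lemma 4.2 appear in Rajaraman et al. (2026). When $D=1$ a single coordinate suffices, so the question of dimension does not arise.

**Rational representations and classical tools.** Kozachinskiy et al. (2026) and Hsu (2026) treat attention heads as rational functions in order to prove lower bounds for parity. Lemma 4.1 is the symmetrization argument of Minsky & Papert (1969); see also Aspnes et al. (1994). Expanding one polynomial in powers of another is classical, and is known in computer algebra as generalized Taylor expansion (von zur Gathen & Gerhard, 1999).

## USE OF GENERATIVE AI

This paper, including its proofs, was written by an AI model. The proofs have not been checked with a proof assistant.
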